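# Causal Effects on Humans When AI Agents Rig the Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the AI agents in a human–AI population can rig an experiment aimed at the humans, and how long an experiment must run to defeat them. We use the model of Overman, Shirani and Bayati, in which the experimenter sees neither unit types nor the network. Each AI agent knows its own total influence on humans and may shift its outcomes by a bounded amount, however small. Under Bernoulli randomization, this lets the agents imitate an honest population with a different human effect. Over all adaptive designs with $N$ units and $T$ rounds, we show that the minimax error is $\exp(-\Theta(\sqrt T))$ until it becomes polynomially small in $N$. Thus no experiment of fixed length is consistent, and $\Theta(\log^2N)$ rounds are necessary and sufficient for nearly root-$N$ accuracy. Non-adaptive designs need polynomially many rounds. The optimal design replays each unit's past outcomes through its later treatments. The lower bounds hold when lagged outcomes propagate with the same sign under treatment and control. When the signs are opposite, a bounded number of rounds suffices.

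## 1 Introduction

Overman, Shirani and Bayati (2026), henceforth OSB, study platforms where humans and AI agents interact through a hidden Gaussian network. Using only a prior probability that each account is human, they estimate the total treatment effect on humans (H-TTE) from a fixed number of randomized rounds. Their AI agents are passive: they follow the same equation as humans, with other coefficients.

Yet the treatment in OSB's own simulation is a measure against bots. Whoever operates the bots has a stake in the result, and may know something the experimenter does not, namely which of its accounts influence humans most. Suppose that influential accounts become slightly more active and the others slightly less. The distribution of AI activity need not change, but real humans respond. The distortion now lies in human outcomes, so even a perfect bot detector cannot filter it out of the data.

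In this work, we determine the cost of such an operator. We first show that it can plant a false H-TTE that no test reliably detects (Theorem 1). We then show that every design has error at least $e^{-C\sqrt T}$, and every non-adaptive design at least $c/T$, however large the population (Theorem 2). Finally, we give a design whose error is at most $Ce^{-c\sqrt T}$ plus a nearly root-$N$ term, with all human coefficients unknown (Theorem 3).

The lower bounds hold even if all types are revealed. The agents in these bounds ignore the treatments, do not communicate during the experiment, and display exactly i.i.d. Gaussian noise. The upper bound keeps types hidden and allows the agents to coordinate and to react to the design.

## 2 Related Literature

**Network Interference.** The closest work is OSB, which builds on causal message passing (Shirani and Bayati, 2024). Its analysis takes the network to be independent of the units' shocks. We drop this independence for AI units. Recent papers study adaptive targeting on unknown networks (Gleich et al., 2026; Wang et al., 2026) and minimax designs under interference (Karwa and Airoldi, 2026). Our concern is instead with units that work against the experiment.

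**Non-cooperative Subjects.** Clary et al. (2022) study the bias that non-cooperative accounts cause in network experiments, including through spillovers onto other users. We are not aware of an earlier minimax rate for this problem on a hidden network.

**Identification under Attack.** Private random excitation is the idea behind dynamic watermarking, which detects attacks on control systems (Satchidanandan and Kumar, 2017). Random inputs also identify linear systems under adversarial noise, at rates polynomial in the horizon (Simchowitz et al., 2019), or under attacks confined to some of the rounds (Kim and Lavaei, 2025). We borrow the random excitation. Theorem 2 shows that here, without feedback, it cannot beat a polynomial rate.

**Feedback and Message Passing.** Retransmitting a rescaled residual error is the idea of Schalkwijk and Kailath (1966). Our residual has one coordinate per unit and must be sent through binary treatments, which is why the rate is exponential in $\sqrt T$ rather than $T$. The proofs also use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011) and a description-length argument from adaptive data analysis (Dwork et al., 2015).

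## 3 Problem Outline

The pairs $(Q_i,U_i)$, $i\le N$, are i.i.d., with $U_i\mid Q_i\sim\mathrm{Bernoulli}(Q_i)$. The prior $Q_i$ is observed. Its law is known, with mean $q$ and positive variance. The human set $\mathcal H=\{i:U_i=1\}$, of size $n$, and its complement $\mathcal A$ are hidden.

For $x,y\in\mathbb R^N$, write
$$\langle x,y\rangle=\frac1N\sum_ix^iy^i,\qquad \|x\|^2=\langle x,x\rangle,\qquad \bar x=\langle\mathbf 1,x\rangle,\qquad [x]_H=\frac1n\sum_{i\in\mathcal H}x^i.$$
Products and scalar functions of such vectors act coordinatewise. For other vectors and matrices, $|\cdot|$ is the Euclidean or Frobenius norm.

### 3.1 Outcome Dynamics

Given treatments $W_t\in\{0,1\}^N$, a unit $i$ of type $\star\in\{H,A\}$ has outcomes
$$Y_t^i=\delta_\star+\tau_\star W_t^i+(\mathbf Ag_t)^i+e_t^i+u_t^i,\qquad g_t=\alpha W_t+\beta Y_{t-1}+\gamma W_tY_{t-1},\tag{1}$$
for $t=0,\dots,T$, starting from $W_0=g_0=0$. We call $g_t$ the *message*. Given types, the weights $\mathbf A^{ij}\sim\mathcal N(\mu_\star/N,1/N)$ and the shocks $e_t^i\sim\mathcal N(0,\sigma_e^2)$, with $\sigma_e>0$, are all independent.

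The *manipulation* $u_t^i$ is zero for humans, and the population is *honest* if $u\equiv0$. The honest case is OSB's model with Gaussian shocks, constant type-specific means and a time-invariant network. When $\alpha\ne0$, rescaling $\mathbf A$ and $g_t$ shows that the variance $1/N$ and the sign $\alpha>0$ are normalizations.

A *design* chooses $W_t$ from the priors, the past panel and fresh randomness. It is *non-adaptive* if all treatments are drawn, possibly in secret, before any outcome is seen.

### 3.2 Total Treatment Effect on Humans

With treatment rates $\pi_t$, the type averages of an honest population have the state evolution $\nu_0^\star=\delta_\star$ and
$$\nu_t^\star=\delta_\star+\tau_\star\pi_t+\mu_\star g_t^\infty,\qquad g_t^\infty=\alpha\pi_t+(\beta+\gamma\pi_t)\big(q\nu_{t-1}^H+(1-q)\nu_{t-1}^A\big).\tag{2}$$
(OSB's subpopulation recursion has $q\mu_H+(1-q)\mu_A$ in place of $\mu_\star$. Equation (4) below shows that the receiver's own mean applies. The two agree when $\mu_H=\mu_A$.)

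Fix a horizon $t_0\ge1$. We define $\mathrm{HTTE}(\theta)$ as the value of $\nu_{t_0}^H$ under $\pi\equiv1$ minus its value under $\pi\equiv0$. The unknown parameter is
$$\theta=(\delta_H,\tau_H,\mu_H,\phi),\qquad \phi=(\alpha,\beta,\gamma).$$
We treat $(\delta_A,\tau_A,\mu_A)$ as given. They describe how the agents will behave after launch, which the analyst must posit, since an operator can display other values during the experiment. Our question is whether it can also misrepresent the humans.

## 4 Main Theory

The *reach* of unit $j$ is its total influence on humans,
$$\kappa^j=\frac Nn\sum_{i\in\mathcal H}\mathbf A^{ij}.$$

**Assumption 1 (Reach-aware Operator).** Fix any $M>0$. An operator who knows the design chooses $u_t^j\in[-M,M]$ for $j\in\mathcal A$. It may use the parameters, the types, $\kappa$, private randomness, the outcomes before round $t$, and the treatments and shocks through round $t$. It has no other access to $\mathbf A$ or to the priors.

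**Assumption 2 (Regularity and Stability).** The parameter $\theta$ lies in a known compact set $\Theta$, on which $\alpha>0$ and
$$\max(|\beta|,|\beta+\gamma|)\cdot\big(2+\max(|\mu_H|,|\mu_A|)\big)<1.$$
For some $\gamma_0>0$, every point of $\Theta$ has $\gamma=0$ or $|\gamma|\ge\gamma_0$.

Both assumptions are in force throughout. Constants $c,C>0$ may depend on the fixed model quantities, but never on $N$, $T$, the design or the operator.

**Theorem 1 (Undetectable Forgery).** *Let $\theta\in\Theta$ satisfy $\beta(\beta+\gamma)>0$. There is $c>0$ with the following property. Fix $T$ and a Bernoulli design with rates $\pi_1,\dots,\pi_T$. Let $\theta'\in\Theta$ differ from $\theta$ only in $\mu_H$, by at most $c/\sqrt T$. Then some operator at $\theta$ makes the law of the priors, types and panel contiguous, as $N\to\infty$, to their honest law at $\theta'$.*

Contiguity means that events of vanishing honest probability also have vanishing probability under the attack. So every estimator that is consistent for honest populations converges to the false value $\mathrm{HTTE}(\theta')$. Every audit with a vanishing false-alarm rate has vanishing power.

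We next allow arbitrary designs. Define
$$\mathcal R_{N,T}=\inf_{\text{design, estimator}}\ \sup_{\theta\in\Theta,\ \text{operator}}\ \mathbb E\big|\widehat{\mathrm{HTTE}}-\mathrm{HTTE}(\theta)\big|,$$
and let $\mathcal R^{\rm na}_{N,T}$ be the same quantity for non-adaptive designs.

**Assumption 3 (Non-degeneracy).** Some $\theta_0\in\Theta$ has $\beta(\beta+\gamma)>0$ and $\partial\,\mathrm{HTTE}/\partial\mu_H\ne0$, and remains in $\Theta$ under small changes of $\mu_H$.

For $t_0=1$, this derivative is $\alpha+\gamma(q\delta_H+(1-q)\delta_A)$.

**Theorem 2 (Limits of Every Design).** *Under Assumption 3, for all large $N$,*
$$\mathcal R_{N,T}\ge e^{-C\sqrt T}\quad(1\le T\le c\log^2N),\qquad\qquad \mathcal R^{\rm na}_{N,T}\ge \frac cT\quad(1\le T\le N^{1/4}).$$
*Both bounds hold even if the experimenter is told the types and every parameter except $\mu_H$.*

**Remark 1.** The attacks in both theorems ignore the treatments. When $\gamma=0$, they therefore cancel from $Y_t(\mathbf 1)-Y_t(\mathbf 0)$. In that case the true effect is unchanged even if the attack continues after launch.

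## 5 Estimation Algorithm

Let $q_0=\mathbb E[Q_i\mid U_i=0]$ and
$$[x]_Q=\frac{\sum_i(Q_i-q_0)x^i}{\sum_i(Q_i-q_0)}.$$
This estimates $[x]_H$, and is a version of OSB's extrapolation to an all-human subpopulation. Let $X_t$ be the $N\times3$ matrix with columns $W_t$, $Y_{t-1}$, $W_tY_{t-1}$, so that $g_t=X_t\phi$. Let $\mathrm{clip}$ denote projection onto $[-1,1]$.

The algorithm uses small constants $c_0,c_1$ and a fixed, sufficiently fine net $\mathcal D$ of the symmetric $3\times3$ matrices of norm one. It also uses a $1/N$-net $\Phi_N$ of $\{\phi:\theta\in\Theta\}$, consisting of $O(N^3)$ points of that set.

---

**Algorithm 1: Estimating the H-TTE by replay**

Replace $T$ by $\min(T,\lfloor\log^3N\rfloor)$, and put $L=\lfloor\sqrt{T/2}\rfloor$.

**Step I. Learn the message.**

1. Draw $W_1$ by fair coins. Set $\hat\delta=[Y_0]_Q$ and $\hat\tau=[(4W_1-2)Y_1]_Q$.
2. For each $D\in\mathcal D$, use two new rounds $t,t+1$. Draw $W_t$ by fair coins. Choose $W_{t+1}$ to maximize $|\mathrm{tr}(DK_D)|$, where $K_D=X_t^\top X_{t+1}/N$. Let $C_D$ be the covariance of $Y_t-\hat\tau W_t$ and $Y_{t+1}-\hat\tau W_{t+1}$, computed with the average $[\cdot]_Q$.
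3. Choose $\hat\phi=(\hat\alpha,\hat\beta,\hat\gamma)\in\Phi_N$ to minimize $\max_D|C_D-\hat\phi^\top K_D\hat\phi|$.

**Step II. Replay the residual.** Start with $v=\mathbf 1$, $k=0$ and $\hat\mu=0$. Run $L$ blocks of $L$ rounds, each as follows.

1. Set $B=c_0Lv$.
2. In each round $t$, put $\ell_t=\hat\alpha+\hat\gamma Y_{t-1}$ and $h_t=\mathrm{clip}(B/\ell_t)$, with $h_t^j=0$ if $\ell_t^j=0$. Update $B\leftarrow B-h_t\ell_t$. Draw one fair sign $\zeta_t$, and treat units independently with probabilities $p_t=(1+\zeta_th_t)/2$.
3. With $\hat g_t=\hat\beta Y_{t-1}+p_t\ell_t$ and sums over the block, compute
$$r=\frac2{c_0L}\sum_t\zeta_t\hat g_t,\qquad S=\frac2{c_0L}\sum_t\zeta_t\big([Y_t-\hat\tau W_t]_Q-\hat\delta\big),\qquad v'=\mathrm{clip}\big(2(v-r)\big).$$
4. Put $\Delta=v-r-v'/2$. If $\|\Delta\|\le e^{-c_1L}+N^{-1/2}\log^3N$, *accept* the block: set $\hat\mu\leftarrow\hat\mu+2^{-k}S$, $v\leftarrow v'$ and $k\leftarrow k+1$.

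**Step III. Propagate counterfactuals.** Return $\mathrm{HTTE}(\hat\delta,\hat\tau,\hat\mu,\hat\phi)$, projected onto the smallest interval containing $\mathrm{HTTE}(\Theta)$.

---

### 5.1 Insight: why replay helps

A block tries to measure $\langle\kappa,v\rangle$ but measures $\langle\kappa,r\rangle$. The difference $v-r$ is the part of the message contributed by past outcomes. The experimenter sees this vector, although she does not know its correlation with reach. She therefore sends it again, through treatments, in the next block. Each repetition halves the unexplained part.

The obstruction is that a fraction $e^{-\Theta(L)}$ of units have outcomes that happen to track the signs for a whole block. Their residuals are too large to replay with a binary treatment. Blocks of length $L$ thus leave an error of about $2^{-T/L}+e^{-cL}$, which is smallest at $L\asymp\sqrt T$. The attack behind Theorem 2 hides in these rare runs.

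### 5.2 Consistency and Optimality

**Theorem 3 (Accuracy of Algorithm 1).** *Uniformly over $\theta\in\Theta$ and all operators, for $N,T\ge C$,*
$$\mathbb E\big|\widehat{\mathrm{HTTE}}-\mathrm{HTTE}(\theta)\big|\le Ce^{-c\sqrt T}+\frac{(\log N)^C}{\sqrt N}.\tag{3}$$
*If $\beta(\beta+\gamma)<0$ throughout $\Theta$, then Step I and one further round attain error $(\log N)^C/\sqrt N$.*

Theorems 2 and 3 together give the following.

**Corollary.** *Under Assumption 3, for each $a\in(0,1/2)$, the least $T$ with $\mathcal R_{N,T}\le N^{-a}$ is $\Theta(\log^2N)$. Non-adaptive designs need at least $cN^{\min(a,1/4)}$ rounds.*

## 6 Conclusion

When AI agents know their reach, a large population no longer substitutes for a long experiment. Feedback restores nearly root-$N$ accuracy in order $\log^2N$ rounds, and no design is faster. The result concerns rates: the two constants in the exponent are not matched, and Algorithm 1 has not been tuned or simulated. Theorem 3 does not cover an operator who knows the whole network or the platform's priors.

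## Appendix A: Proofs

Independence statements are conditional on the types, and $N$ is large. We use the Hoeffding and Azuma inequalities and two standard facts.

- An $a\times b$ standard Gaussian matrix has operator norm at most $\sqrt a+\sqrt b+x$, except with probability $2e^{-cx^2}$ (Vershynin, 2018).
- A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{x(F-\mathbb EF)}\le e^{x^2/2}$. This remains true if the vector is conditioned on a convex set (Bakry et al., 2014).

### A.1 Representing the Network

Put $s=\sqrt{N/n}$. Then $\kappa^j=\mu_H+s\xi^j$ with $\xi^j$ i.i.d. standard normal. A Gaussian sample mean is independent of the centered sample. We can therefore realize $\mathbf A$ using a matrix $G$ of i.i.d. $\mathcal N(0,1/N)$ entries, independent of $\kappa$, so that
$$(\mathbf Ag)^i=\begin{cases}\langle\kappa,g\rangle+(Gg)^i-[Gg]_H,&i\in\mathcal H,\\ \mu_A\bar g+(Gg)^i,&i\in\mathcal A.\end{cases}\tag{4}$$

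**Lemma 1.** *Let $T<N$, and fix any design and operator.*

*(a) There are an $N\times T$ standard Gaussian matrix $Z$, independent of all primitive randomness other than $G$, and random vectors $\lambda_t\in\mathbb R^T$, such that $Gg_t=Z\lambda_t$ and $\lambda_t\cdot\lambda_{t'}=\langle g_t,g_{t'}\rangle$.*

*(b) On an event $\mathcal E$ of probability $1-O(N^{-5})$, we have $|n/N-q|\le C\sqrt{\log N/N}$, and $\|G\|_{\rm op}$, $\|\kappa\|$ and all $\|Y_t\|$, $\|g_t\|$ are at most $C$.*

*Proof.* Fix the randomness other than $G$. By (4), $g_t$ is a function of $Gg_1,\dots,Gg_{t-1}$. Orthonormalize the messages in $\langle\cdot,\cdot\rangle$ to get $v_1,\dots,v_T$, taking any new direction when $g_t$ is in the span of its predecessors. Given $Gv_1,\dots,Gv_{t-1}$, the vector $v_t$ is determined and $Gv_t$ is standard Gaussian. These vectors are the columns of $Z$.

For (b), with the stated probability, $\|\mathbf A\|_{\rm op}\le\max(|\mu_H|,|\mu_A|)+2+o(1)$ and all $\|e_t\|\le2\sigma_e$. Assumption 2 then gives $\|Y_t\|\le C+(1-c)\|Y_{t-1}\|$. The remaining bounds are standard concentration. ∎

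### A.2 A Family of Attacks

Split the rounds $1,\dots,T$ into consecutive blocks $I$ of length $L$. Split $\mathbb R$ into an even number $b$ of intervals of equal $\mathcal N(0,\sigma_e^2)$ probability. Their products divide $\mathbb R^L$ into $m=b^L$ *cells* $k$, each with a mirror cell $-k\neq k$. Let $d=mT/L$, and index $\mathbb R^d$ by the pairs $(I,k)$.

For $j\in\mathcal A$, let $\varepsilon_t^j=e_{t-1}^j+u_{t-1}^j$ be the effective shock entering $g_t$, and set $u_T=0$. Fix a small constant $\rho>0$ and a *key* $\omega\in\mathbb R^d$ with $|\omega|\le1/2$. Agent $j$ draws
$$\psi^j\sim\mathcal N(\xi^j\omega,\ I_d-\omega\omega^\top).$$
In each block, independently, it is *active* ($\iota_I^j=1$) with probability $\rho/m$. If it is active, then $\varepsilon_I^j=(\varepsilon_t^j)_{t\in I}$ has law $\mathcal N(0,\sigma_e^2I_L)$ conditioned on the cell $\arg\max_k\psi^j_{I,k}$. Otherwise it has law $\mathcal N(0,\sigma_e^2I_L)$.

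**The attack is admissible.** Given $\psi^j$, the density of $\varepsilon_I^j$ relative to the Gaussian lies in $[1-\rho,1+\rho]$. So each one-step conditional density is within a factor $\rho'=(1+\rho)/(1-\rho)$ of the Gaussian density. Let $F$ be its distribution function and $\Phi$ that of $\mathcal N(0,\sigma_e^2)$.

The agent realizes the required law by setting $\varepsilon=F^{-1}(\Phi(e))$. The indicators $\iota$ are then auxiliary variables drawn from their conditional law. Comparing both tails gives
$$|\operatorname{logit}\Phi(\varepsilon)-\operatorname{logit}\Phi(e)|\le2\log\rho'.$$
The derivative of $\operatorname{logit}\Phi$ is at least $\sqrt{2/\pi}/\sigma_e$. Hence $|u|\le3\sigma_e\log\rho'\le M$ for small $\rho$, whatever $b$ and $L$ are.

**An equivalent description.** Marginally $\psi^j\sim\mathcal N(0,I_d)$. So the triples $(\psi^j,\iota^j,\varepsilon^j)$ are independent across agents and blocks, and their law does not depend on $\omega$. The $\varepsilon_t^j$ are i.i.d. $\mathcal N(0,\sigma_e^2)$ and independent of $\iota$.

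We may draw these triples first, together with an independent standard Gaussian vector $\xi'$. Put $\xi''=\xi'$ on $\mathcal H$ and $\xi''=\sqrt{1-|\omega|^2}\,\xi'$ on $\mathcal A$. Then set $\xi=\xi''$ on $\mathcal H$ and $\xi^j=\omega\cdot\psi^j+\xi''^j$ on $\mathcal A$. The key $\omega=0$ gives the honest law. By (4), the human mean $y_t=[Y_t]_H$ is
$$y_t=\delta_H+\tau_H[W_t]_H+\mu_H\bar g_t+s\,\omega\cdot\Gamma_t+s\langle\xi'',g_t\rangle+[e_t]_H,\qquad \Gamma_t=\frac1N\sum_{j\in\mathcal A}g_t^j\psi^j.\tag{5}$$

Let $\mathcal V$ collect all primitive randomness in this description except $[e_1]_H,\dots,[e_T]_H$. In particular, it contains the centered human shocks. Three facts follow from (4).

- **(F1)** The law of $\mathcal V$ does not depend on $(\mu_H,\omega)$.
- **(F2)** The panel is a function of $\mathcal V$ and $y_1,\dots,y_T$. This function does not involve $\mu_H$, $\omega$, $\xi'$, $\psi$ or $\iota$.
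- **(F3)** Given $\mathcal V$ and $y_1,\dots,y_{t-1}$, the variable $y_t$ is Gaussian with variance $\sigma_e^2/n$. Its mean is (5) without the last term.

### A.3 Proof of Theorem 1

**Step 1: Compute the averages.** Take $L=1$, $b=2$ and $\omega_{t,\pm}=\pm w_t$. By Lemma 1, within each type, $g_t^j$ is a linear combination, with $O_P(1)$ coefficients, of finitely many variables. These are $1$ or $W_t^j$, multiplied by $1$, $W_{t-1}^j$, an entry of row $j$ of $Z$, or the unit's last effective shock. Jointly with $\xi'^j$ and, for agents, $\psi^j$, they are i.i.d. within each type.

By the central limit theorem, up to $O_P(N^{-1/2})$,
$$\bar g_t=\alpha\pi_t+(\beta+\gamma\pi_t)\bar Y_{t-1},\qquad \langle\xi',g_t\rangle=\langle\xi'',g_t\rangle=0,\qquad s\,\omega\cdot\Gamma_t=\varrho\,(\beta+\gamma\pi_t)w_t,$$
where $\varrho=(1-q)q^{-1/2}\,\mathbb E[(\psi_{t,+}-\psi_{t,-})\varepsilon_t]>0$. To the same accuracy, the AI average of $Y_t$ is $\delta_A+\tau_A\pi_t+\mu_A\bar g_t$.

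**Step 2: Choose the key.** Let $g_t^\infty$ solve (2) at $\theta'$, and put
$$w_t=\frac{(\mu_H'-\mu_H)\,g_t^\infty}{\varrho\,(\beta+\gamma\pi_t)}.$$
Assumption 2 bounds $g_t^\infty$, and $|\beta+\gamma\pi_t|\ge\beta_*:=\min(|\beta|,|\beta+\gamma|)>0$. So $|\omega|\le C\sqrt T|\mu_H'-\mu_H|\le1/2$. By (5) and induction on $t$, the attacked averages follow (2) at $\theta'$, up to $O_P(N^{-1/2})$.

**Step 3: Compare likelihoods.** The conditional mean of $y_t$ under the attack exceeds that under the honest law at $\theta'$ by
$$D_t=(\mu_H-\mu_H')\bar g_t+s\,\omega\cdot\Gamma_t+s\langle\xi''-\xi',g_t\rangle=O_P(N^{-1/2}).$$
By (F1)–(F3), the log-likelihood ratio of $(\mathcal V,y_1,\dots,y_T)$ is $n\sigma_e^{-2}\sum_t(D_t[e_t]_H+D_t^2/2)$. This is $O_P(1)$ under the attack, which implies contiguity. ∎

### A.4 Proof of Theorem 2

Fix the other parameters at $\theta_0$. Restrict $\mu_H$ to a small interval around its value $\mu_0$, on which $\mu_H\mapsto\mathrm{HTTE}$ has a Lipschitz inverse. It suffices to bound the error in estimating $\mu_H$. Call $(\mu_H,\omega)$ *admissible* if $\mu_H$ is in this interval and $|\omega|\le1/2$.

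For general designs, add rounds so that $T=L^2$, and let $b$ be a large constant chosen below. For non-adaptive designs, take $L=1$ and $b=2$. In both cases $T\le d\le N$. Steps 1–3 show that, with probability $1-o(1)$ uniformly over admissible pairs,
$$\Big|\sum_ta_t\Gamma_t\Big|\ge\vartheta\,|a|_1\quad\text{for all }a\in\mathbb R^T,\tag{6}$$
where $\vartheta=e^{-CL}$ in the first case and $\vartheta=c/\sqrt T$ in the second.

**Step 1: The design cannot anticipate future shocks.** Put $\eta=C\sqrt{T\log N/N}$. For a block $I$ and a cell $k$, let $f=f_{I,k}$ vanish on $\mathcal H$ and satisfy
$$f^j=\iota_I^j\big(\mathbb 1\{\varepsilon_I^j\in k\}-\mathbb 1\{\varepsilon_I^j\in-k\}\big),\qquad j\in\mathcal A.$$
Let $c_m$ be $m/(m-1)$ times the expected maximum of $m$ independent standard normals, so that $c_m\ge1/2$. We claim that, with probability $1-o(1)$, for all $I,k,t$,
$$\big|(\Gamma_t)_{I,k}-(\Gamma_t)_{I,-k}-c_m\langle f,g_t\rangle\big|\le\eta\|g_t\|,\tag{7}$$
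$$|\langle f,g_t\rangle|\le\eta\|g_t\|\quad\text{if }t<\min I.\tag{8}$$

Let $P^\circ$ be the law under which $y_1,\dots,y_T$ are i.i.d. Cauchy and independent of $\mathcal V$, with the panel built as in (F2). By (F3), on $\{\max_t|y_t|\le C\}$ the true law has density at most $(C\sqrt N)^T\le N^T$ relative to $P^\circ$. This event contains $\mathcal E$. So it suffices to show that the claim fails with $P^\circ$-probability at most $N^{-T-1}$.

Under $P^\circ$, condition on everything except $\psi$. This fixes $g_t$. The vectors $\psi_I^j$ are then independent, and each is standard Gaussian, possibly conditioned on the convex cone where a given coordinate is largest. The mean of $\psi_{I,k}^j-\psi_{I,-k}^j$ is $c_mf^j$. Hence (7) fails with probability at most $2e^{-N\eta^2/4}$.

If $t<\min I$, then under $P^\circ$ the message $g_t$ is independent of $f$, whose coordinates are independent and symmetric. Hoeffding's inequality gives the same bound for (8). A union bound over the at most $N^2$ triples $(I,k,t)$ proves the claim.

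**Step 2: General designs.** Let $J$ be the support of $f$. Its size is $\mathrm{Binomial}(N-n,2\rho/m^2)$. For $L\le c\log N$, with probability $1-o(1)$, every such set has $|J|\ge cN/m^2\ge\sqrt N$.

On $\mathcal E$, for $j\in\mathcal A$,
$$g_t^j=(\beta+\gamma W_t^j)\varepsilon_t^j+o_t^j,\qquad |o_t^j|\le C+C|(Z\lambda_{t-1})^j|.\tag{9}$$
The set $J$ is independent of $Z$, and of $\varepsilon_t$ for $t\notin I$. So with probability $1-o(1)$, for every $J$, the rows of $Z$ in $J$ have operator norm at most $2\sqrt{|J|}$, and $|\varepsilon_t|$ averages at most $2\sigma_e$ on $J$ for $t\notin I$. Consequently the averages over $J$ of $|o_t|$ for $t\in I$, and of $|g_t|$ for $t\notin I$, are at most a constant $C_*$ that does not depend on $b$.

Choose $b$ so that the top interval starts at a point $z_b$ with $\beta_*z_b\ge2C_*+2$. Given $a$, write $\mathrm{tail}(I)=\sum_{t\ge\min I}|a_t|$. Let $I$ be the first block with $\sum_{t\in I}|a_t|\ge\mathrm{tail}(I)/2$. The last block qualifies, so $I$ exists. Each earlier block removes less than half of the tail, and there are $L$ blocks. Hence $\mathrm{tail}(I)\ge2^{-L}|a|_1$.

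Let $k$ use the top interval where $\beta a_t\ge0$ and the bottom interval elsewhere. Since $\beta$ and $\beta+\gamma$ have the same sign, whatever the treatments,
$$f^ja_t(\beta+\gamma W_t^j)\varepsilon_t^j\ge\beta_*z_b|a_t|\qquad(j\in J,\ t\in I).$$
Together with (8) and (9), this gives
$$\Big\langle f,\sum_ta_tg_t\Big\rangle\ge\frac{|J|}N\Big(\beta_*z_b\sum_{t\in I}|a_t|-C_*\,\mathrm{tail}(I)\Big)-C\eta|a|_1\ge\big(c(2b^2)^{-L}-C\eta\big)|a|_1.$$
For $L\le c\log N$ with $c$ small, $\eta=o((2b^2)^{-L})$. Now (7) yields (6).

**Step 3: Non-adaptive designs.** Here $f_t=\iota_t\,\mathrm{sign}(\varepsilon_t)$ on $\mathcal A$, and $(W,Z)$ is independent of $(\iota,\varepsilon)$. On $\mathcal E$, the remainder $o_{t'}$ in (9) is a combination of $O(T)$ fixed vectors built from $(W,Z)$, with coefficients of bounded Euclidean norm.

By Hoeffding's inequality, with probability $1-o(1)$, we have $\langle f_t,o_{t'}\rangle=O(\eta)$ for all $t,t'$, and $\langle f_t,(\beta+\gamma W_{t'})\varepsilon_{t'}\rangle=O(\eta)$ for $t'\ne t$. For $t'=t$, the last quantity has absolute value at least $\beta_*N^{-1}\sum_{j\in\mathcal A}\iota_t^j|\varepsilon_t^j|\ge c$.

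By (7), the $T\times T$ matrix with entries $(\Gamma_{t'})_{t,+}-(\Gamma_{t'})_{t,-}$ therefore has least singular value at least $c-CT\eta$. For $T\le N^{1/4}$, we have $T\eta\to0$. Since $|a|\ge|a|_1/\sqrt T$, (6) follows.

**Step 4: Randomize the key.** For a small constant $\varsigma$, draw independently $\mu_H\sim\mathcal N(\mu_0,\varsigma^2)$ and $\omega\sim\mathcal N(0,\varsigma^2I_d/d)$. Define an *ideal* experiment by replacing $1-|\omega|^2$ with $1-\varsigma^2$ in the definition of $\xi''$.

In the ideal experiment, reveal $\mathcal V$ and all $[e_t]_H$. By (5), the panel then amounts to the $T$ linear measurements $\mu_H\bar g_t+s\,\omega\cdot\Gamma_t$. The coefficients of each measurement are determined by the earlier ones. Successive conditioning shows that the posterior of $\mu_H$ is Gaussian, with variance
$$V=\varsigma^2\min_{a\in\mathbb R^T}\Big\{\Big(1-\sum_ta_t\bar g_t\Big)^2+\frac{s^2}d\Big|\sum_ta_t\Gamma_t\Big|^2\Big\}.$$
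Any estimator therefore errs by at least $\sqrt V/2$ with probability at least $0.6$.

Now fix an admissible pair. The AI coordinates of $\xi''$ enter the panel only through $T$ adaptively chosen linear functionals. Orthonormalize these as in Lemma 1. In both experiments, the estimator and $V$ are then the same function of the other randomness and of $T$ i.i.d. centered normals, whose variance is $1-|\omega|^2$ or $1-\varsigma^2$. By Pinsker's inequality, the total variation distance is at most $C\sqrt T\,\big||\omega|^2-\varsigma^2\big|$.

The prior mean of this bound is at most $C\varsigma^2\sqrt{T/d}\le C\varsigma^2$. Inadmissible pairs also have prior probability at most $C\varsigma^2$. So, for small $\varsigma$, at some admissible pair the real error is at least $\sqrt V/2$ with probability at least $1/2$.

Finally, suppose that (6) and $\mathcal E$ hold, so that $|\bar g_t|\le C$. If $|a|_1\le1/(2C)$, the first term in the minimum is at least $1/4$. Otherwise the second is at least $c\vartheta^2/d$. Thus $\sqrt V\ge c\vartheta/\sqrt d$. This is at least $e^{-CL}$ when $d=Lb^L$, and at least $c/T$ when $d=2T$. ∎

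### A.5 Proof of Theorem 3

We may assume $T\le\log^3N$, since beyond this the second term of (3) dominates. In this proof, $\eta$ denotes any quantity of size at most $(\log N)^C/\sqrt N$. The estimator is bounded, so we may discard events of total probability $Ce^{-cL}+O(1/N)$. By Lemma 1 and Gaussian tail bounds, we may then assume that $\mathcal E$ holds and that all $|Y_t^i|$ and $|\kappa^i|$ are at most $(\log N)^C$.

**Step 1: Human averages.** Given types, the variables $Q_i-q_0$ are independent and bounded, with means $U_i\mathrm{Var}(Q_i)/(q(1-q))$. If $x$ is independent of the priors given types, Hoeffding's inequality gives
$$[x]_Q=[x]_H+\eta\|x\|\tag{10}$$
except with probability $O(N^{-5})$.

The treatments depend on the priors only through $\hat\phi$. For each point of $\Phi_N$, consider the run that uses this point in place of $\hat\phi$. Its panel is independent of the priors given types. The actual run is one of these $O(N^3)$ runs. By a union bound, (10) holds for all the vectors $Y_t$, $W_t$ and their pairwise products.

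On $\mathcal H$, equation (4) shows that $Y_t-\tau_HW_t$ is a constant plus $Z\lambda_t+e_t$. The fair coins $W_1$ are independent of $(Z,e_1)$. Hence $\hat\delta=\delta_H+\eta$ and $\hat\tau=\tau_H+\eta$. The human rows of $(Z,e_0/\sigma_e,\dots,e_T/\sigma_e)$ have sample covariance $I+\eta$. For the two rounds assigned to $D$, we obtain
$$C_D=\lambda_t\cdot\lambda_{t+1}+\eta=\phi^\top K_D\phi+\eta.\tag{11}$$

**Step 2: The message coefficients.** Let $D_1$ be the first row of $D$. We show that
$$|\mathrm{tr}(DK_D)|\ge c|D_1|,\qquad |K_D|\le C,\tag{12}$$
with constants independent of the mesh of $\mathcal D$. The second bound holds on $\mathcal E$.

Let $x^j$ be row $j$ of $X_t$. The trace is affine in $W_{t+1}$, and the coefficient of $W_{t+1}^j$ is $F^j/N$, where
$$F^j=(Dx^j)_1+(Dx^j)_3Y_t^j,\qquad (Dx^j)_1=D_{11}W_t^j+(D_{12}+D_{13}W_t^j)Y_{t-1}^j.$$
Its maximal absolute value is therefore at least $\sum_j|F^j|/(2N)$.

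We use a small-ball bound. If $Y$ is normal with any mean and variance $\sigma_e^2$, and $\epsilon\le1/2$, then
$$\mathbb P\big(|Y|\le R,\ |a+a'Y|<\epsilon(|a|+|a'|)\big)\le4\epsilon(R+1)/\sigma_e.\tag{13}$$
Indeed, the event forces $|a|+|a'|\le2(R+1)|a'|$, and so confines $Y$ to an interval of length $4\epsilon(R+1)$.

For some $w\in\{0,1\}$, we have $|D_{11}w|+|D_{12}+D_{13}w|\ge|D_1|/3$. About $qN/2$ humans have $W_t^j=w$. For a large constant $R$, at most $qN/8$ units have $|Y_{t-1}^j|>R$ or $|Y_t^j|>R$. Human shocks are fresh and independent in each round. So we may apply (13) conditionally in rounds $t-1$ and $t$, followed by Hoeffding's inequality. For a small constant $\epsilon$, at most $qN/8$ humans fall in either small-ball event. The remaining humans with $W_t^j=w$, at least $qN/5$ of them, have
$$|F^j|\ge\epsilon|(Dx^j)_1|\ge\epsilon^2|D_1|/3.$$
This proves (12).

Put $E=\hat\phi\hat\phi^\top-\phi\phi^\top$. By (11) and the choice of $\hat\phi$, we have $\mathrm{tr}(EK_D)=\eta$ for every $D$. Since $\alpha\ge c$ on $\Theta$, the map $\phi\mapsto\alpha\phi$ has a Lipschitz inverse. Hence $|E|\le C|\hat\phi-\phi|\le C'|E_1|$. If $E\neq0$, take $D\in\mathcal D$ closest to $E/|E|$. For a fine enough mesh, (12) gives $|\mathrm{tr}(EK_D)|\ge c|E|$. Therefore $\hat\phi=\phi+\eta$.

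**Step 3: What a block measures.** We have
$$g_t-\hat g_t=X_t(\phi-\hat\phi)+(W_t-p_t)\ell_t.$$
The first term has norm $\eta$. The second has inner product $\eta$ with $\kappa$, by Hoeffding's inequality given the past and $\zeta_t$. By (4) and (10),
$$[Y_t-\hat\tau W_t]_Q-\hat\delta=\langle\kappa,\hat g_t\rangle+\eta.\tag{14}$$
Hence $S=\langle\kappa,r\rangle+\eta$ in every block.

**Step 4: At least half of the blocks are accepted.** Let $B$ have its value at the end of a block. Substituting the definition of $p_t$ gives
$$v-r=\frac B{c_0L}-\frac1{c_0L}\sum_t\zeta_t\big(\hat\alpha+(2\hat\beta+\hat\gamma)Y_{t-1}\big).$$
By (4), $Y_{t-1}=b_{t-1}+e_{t-1}+Z\lambda_{t-1}$, where $b_{t-1}$ is determined before $\zeta_t$ and has entries bounded by $C$ on $\mathcal E$. Write
$$v-r=x-\hat c\,Z\Lambda,\qquad \hat c=\frac{2\hat\beta+\hat\gamma}{c_0},\qquad \Lambda=\frac1L\sum_t\zeta_t\lambda_{t-1},$$
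which defines $x$. Coordinatewise,
$$|\Delta|=(|v-r|-\tfrac12)_+\le(|x|-\tfrac14)_++(|\hat cZ\Lambda|-\tfrac14)_+.\tag{15}$$

*Claim (a): for small $c_0$, each $B^j$ is zero except with probability $Ce^{-cL}$.* Each round reduces $|B^j|$ by $\min(|B^j|,|\ell_t^j|)$. So it suffices that $\sum_t|\ell_t^j|\ge c_0L$. If $\hat\gamma=0$, then $\ell_t^j=\hat\alpha\ge c$.

Otherwise $|\hat\gamma|\ge\gamma_0$. In each round after the block's first, $Y_{t-1}^j+\hat\alpha/\hat\gamma=y+e_{t-1}^j+u_{t-1}^j$, with $y$ determined before $e_{t-1}$. The event $|y+e_{t-1}^j|\ge M+1$ has conditional probability at least $\mathbb P(e_0^j\ge M+1)>0$. On this event, $|\ell_t^j|\ge\gamma_0$ whatever the operator does. Azuma's inequality proves the claim.

*Claim (b): except with probability $Ce^{-cL}$, every block has $\|(|x|-\frac14)_+\|\le e^{-cL}$.* The coordinate $x^j$ has three parts. The first is $B^j/(c_0L)$, which lies in $[-1,1]$ and is covered by Claim (a). The second agrees on $\mathcal E$ with a martingale of $L$ increments bounded by $C/L$, obtained by truncating $b_{t-1}^j$. The third is a bounded multiple of $L^{-1}\sum_t\zeta_te_{t-1}^j\sim\mathcal N(0,\sigma_e^2/L)$. Thus
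$$\mathbb E\big[\mathbb 1_{\mathcal E}(|x^j|-\tfrac14)_+^2\big]\le Ce^{-cL}.$$
Average over $j$, apply Markov's inequality, and sum over the $L$ blocks.

*Claim (c): except with probability $e^{-cL}$, at least $L/2$ blocks have $|\Lambda|\le C/\sqrt L$.* By Lemma 1, $|\Lambda|=\|L^{-1}\sum_t\zeta_tg_{t-1}\|$. Replace $g_{t-1}$ by zero when its norm exceeds $C$, which changes nothing on $\mathcal E$. The summands are then martingale differences, so the conditional second moment given the earlier blocks is at most $C/L$. The desired bound therefore has conditional probability at least $3/4$ in each block. Azuma's inequality proves the claim.

*Claim (d): except with probability $O(N^{-5})$,*
$$\sup_{|\lambda|\le C/\sqrt L}\big\|(|Z\lambda|-\tfrac14)_+\big\|\le Ce^{-cL}+C\sqrt{T\log N/N}.$$
For fixed $\lambda$, this norm has mean at most $Ce^{-cL}$ and is $CN^{-1/2}$-Lipschitz in $Z$. Apply Gaussian concentration on a $1/N$-net of at most $(CN)^T$ points. Extend to the whole ball using $\|Z\|_{\rm op}\le2\sqrt N$.

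By (15), for small $c_1$ and large $L$, every block in Claim (c) is accepted.

**Step 5: Telescope.** Let $k^*\ge L/2$ be the number of accepted blocks, and index them by $k<k^*$. Each satisfies $v_k=r_k+\Delta_k+v_{k+1}/2$. Hence
$$\mathbf 1=\sum_{k<k^*}2^{-k}(r_k+\Delta_k)+2^{-k^*}v_{k^*}.$$
Take the inner product with $\kappa$, and use Step 3 and $\bar\kappa=\mu_H+\eta$. This gives
$$|\hat\mu-\mu_H|\le\|\kappa\|\big(2\max_k\|\Delta_k\|+2^{-L/2}\big)+\eta\le Ce^{-cL}+\eta.$$
Since $\mathrm{HTTE}$ is a polynomial in $\theta$, (3) follows.

Finally, suppose that $\beta(\beta+\gamma)<0$ on $\Theta$. Then $p=-\hat\beta/\hat\gamma$ lies in $[c,1]$. After Step I, treat every unit independently with probability $p$ for one round. The lagged outcomes cancel from $\hat g_t$, leaving $\hat g_t=\hat\alpha p\mathbf 1$. Dividing (14) by $\hat\alpha p$ estimates $\mu_H$ with error $\eta$. Only Steps 1–3 are used, so the failure probability is $O(1/N)$. ∎
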